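# The Converse of Interchangeability: Which Stages Keep a Chain of Exponential Servers Time-Reversible?

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential servers in series can be reordered without changing the law of their output. As a consequence, the total work in progress (WIP) of a Poisson-fed exponential chain is time-reversible. This is the main example of top-level operational equilibrium in Casamayor Pujol, Rouska and Sedlak (2026). We determine which other mechanisms can take the place of a server.

A *stage* is any causal, time-homogeneous random mechanism that eventually releases every job it receives. Jobs are counted but not labelled. We prove that a stage can be interchanged with an exponential server, for almost every finite arrival sequence, if and only if it is a mixture of stages $Q_f$ from an explicit commuting family. The index $f$ is the latency law of a lone job, and it ranges over exactly the Bondesson class. The family contains, for example, a chain of $\alpha$ identical exponential servers for every real $\alpha>0$.

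Now insert a stage that starts afresh whenever it empties into an exponential chain with stable Poisson input. If the stage is some $Q_f$, the total WIP is time-reversible wherever the stage is placed, and the lone-job latency law determines the response to every input. Otherwise the WIP is time-reversible for at most one position. In particular, two processor-sharing stations in series with phase-type service, exactly one of them exponential, never have time-reversible WIP.

## 1 Introduction

An operator who monitors a service chain often sees little more than the number $N$ of jobs in flight. Casamayor Pujol, Rouska and Sedlak (2026) ask when such telemetry behaves like that of a system in equilibrium. Their notion, top-level operational equilibrium (TLOE), combines stationarity with separated time scales (S), sufficiency of the monitored aggregate for the controls (F), and time-reversibility of that aggregate (R). They prove (F) and (R) under load control for chains of exponential single-server stations.

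Their proof of (R) has two steps. Reversing time reverses the order of the stations, and by a theorem of Weber (1979) the order does not matter. They leave open what happens with other service mechanisms, and single out processor sharing.

A real stage may be a pool of replicas, a scheduler or a whole subnetwork, so a list of examples cannot settle the matter. We treat the stage as a black box and ask: **which stages, whatever they contain, can be interchanged with an exponential server, and which keep an exponential chain time-reversible?**

### Contributions

1. **A family of interchangeable stages** (Section 3). For each law $f$ in the Bondesson class we construct a reversible stage $Q_f$ with latency law $f$. Placing stages in series convolves their laws (Theorem 1).
2. **A converse to Weber's theorem** (Section 4). Every stage interchangeable with one exponential server is a mixture of the $Q_f$, up to a null set of inputs (Theorem 2). No Markov structure, service discipline or moment condition is assumed.
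3. **Equilibrium of chains** (Section 5.2). For a regenerative stage inserted in an exponential chain, reversibility at two positions forces the stage to be some $Q_f$. If the stage is reversible on its own, we decide every individual position (Theorem 3). This answers the processor-sharing question in the negative (Corollary 1).
4. **Prediction from one histogram** (Section 5.1). For $Q_f$, the stability region and the stationary law of $N$ at every load are explicit in $f$.

**Known ingredients.** The determinants of Section 2.4 go back to Schütz (1997), Johansson (2010) and Dieker and Warren (2008). We also use standard facts on complete Bernstein functions, the FKG inequality and classical potential theory. Appendix A follows the convergence method of Barles and Souganidis (1991).

**Scope.** There is one class of jobs, and no job is lost or created. We compare arrival and departure epochs without matching them job by job. Statements about stationary telemetry assume Poisson input and a regenerative stage.

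## 2 Setting and background

### 2.1 Stages

Let $W_n=\{x\in\mathbb R^n:x_1\le\dots\le x_n\}$. Inequalities between vectors hold coordinatewise.

**Definition 1.** A *stage* is a sequence $K=(K_n)_{n\ge1}$ of Markov kernels on $W_n$. Here $K_n(x,dy)$ is the law of the ordered departure times when the whole input consists of $n$ jobs arriving at the times $x$. We require:

- $y\ge x$ almost surely;
- shifting all arrivals by a constant shifts the departures by that constant;
- *causality*: the law of the departures before time $t$ depends only on the arrivals before time $t$, including between inputs of different sizes.

The *latency law* of $K$ is $K_1(0,\cdot)$. The stage is *regenerative* if, for every $k<n$,
$$K_n(x,dy)=K_k(x',dy')\,K_{n-k}(x'',dy'')\quad\text{on }\{y_k<x_{k+1}\},$$
where $x=(x',x'')$ and $y=(y',y'')$ are split after coordinate $k$.

The product of kernels $KK'$ is the stage "$K$ followed by $K'$". It is regenerative if both factors are. We write $K\doteq K'$ if, for every $n$, the kernels agree for Lebesgue-almost every $x$. Two stages are *interchangeable* if $KK'\doteq K'K$. We usually drop the index $n$.

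The exponential server $E_\mu$ is the stage $y_i=\max(x_i,y_{i-1})+e_i$, where $y_0=-\infty$ and the $e_i$ are independent exponentials of rate $\mu$.

### 2.2 Time reversal

Put $\check x=(-x_n,\dots,-x_1)$, and define the symmetric pairing
$$\langle\varphi,\chi\rangle=\int_{W_n}\varphi(\check x)\chi(x)\,dx .$$
A stage is *reversible* if $\langle\varphi,K\chi\rangle=\langle K\varphi,\chi\rangle$ for all $n$ and all $\varphi,\chi\ge0$. Equivalently, the measure $dx\,K(x,dy)$ is invariant under $(x,y)\mapsto(\check y,\check x)$. Taking $\varphi=1$ shows that a reversible stage preserves Lebesgue measure.

Feed a regenerative stage with Poisson arrivals of rate $\lambda$; causality makes the output well defined. The stage is *stable* if its busy period has finite mean. Condition (R) says that the stationary WIP process has the same law as its time reversal. If an arrival and a departure coincide, the WIP path is understood to record both.

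**Lemma 1.** *A regenerative stage satisfies (R) at a given stable load if and only if it is reversible.*

*Proof.* The process alternates independent exponential idle periods and identically distributed busy periods. So (R) holds exactly when the law of a busy period is invariant under reversal.

By causality, busy periods with $n$ jobs have law, up to translation,
$$\lambda^{n-1}e^{-\lambda(y_n-x_1)}\,dx_2\cdots dx_n\,K_n(x,dy)\quad\text{on }C_n=\{x_{k+1}\le y_k\text{ for all }k<n\}.$$
Both $C_n$ and the positive weight are invariant under reversal. Hence (R) is equivalent to invariance of $dx\,K_n(x,dy)$ on $C_n$ for every $n$.

By regeneration, the unrestricted measure is a sum of products of these restricted measures, one term for each way of cutting the jobs into consecutive busy periods. If the restricted measures are invariant, reversal permutes the terms. ∎

### 2.3 The Bondesson class

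Write $\hat f$ for the Laplace transform of a law $f$ on $[0,\infty)$. The *Bondesson class* BO consists of the laws with $\hat f=e^{-\psi}$, where
$$\psi(s)=\delta s+\int_{(0,\infty)}\frac{s}{s+\mu}\,\sigma(d\mu),\qquad \delta\ge0,\quad\sigma\ge0,\quad\int\frac{\sigma(d\mu)}{1+\mu}<\infty. \tag{1}$$
It is closed under convolution and weak limits. It contains the constants, the gamma laws, all mixtures of exponentials and the one-sided stable laws (Bondesson, 1981; Schilling, Song and Vondraček, 2012, Chapters 6, 7 and 9).

Call a law *smooth* if $\hat f$ decays faster than every power on $\operatorname{Re}s\ge0$. It then has a $C^\infty$ density on $\mathbb R$, also written $f$, whose derivatives are bounded and vanish at infinity. We write $f^{(-k)}$ for its $k$-fold integral from $-\infty$.

### 2.4 Determinants

For $s\in\mathbb C^n$ with all $\operatorname{Re}s_k>0$, and for smooth $f$, put
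$$\Phi_s(x)=\det\big[s_k^{-i}e^{-s_kx_i}\big]_{i,k=1}^n,\qquad D_f(x,y)=\det\big[f^{(j-i)}(y_j-x_i)\big]_{i,j=1}^n .$$

**Lemma 2.**

(a) *$E_\mu\Phi_s=\prod_k\frac{\mu}{\mu+s_k}\,\Phi_s$ on $W_n$.*

(b) *A finite measure $m$ on $W_n$ with support bounded below is determined by the integrals $\int\Phi_s\,dm$. If these equal $\Phi_s(x)\prod_k\hat f(s_k)$, with $f$ smooth, then $m$ has density $D_f(x,\cdot)$ on the interior of $W_n$.*

(c) *For smooth $f$, integers $a\ge0$ and $x,u\in W_n$,*
$$\int_{y\in W_n,\ y\le u}D_{f^{(-a)}}(x,y)\,dy=D_{f^{(-a-1)}}(x,u).$$
*As $u_n\to\infty$, $D_{f^{(-1)}}(x,u)$ tends to the corresponding determinant of size $n-1$. In particular, if $D_f(x,\cdot)\ge0$ on $W_n$, it is a probability density.*

*Proof.* (a) Let $r_i(u)=(s_k^{-i}e^{-s_ku})_k$, and let $\rho_i$ be $r_i$ with its $k$-th entry multiplied by $\mu/(\mu+s_k)$. Then $\rho_i'=-\rho_{i-1}$ and $\rho_i-\rho_i'/\mu=r_i$. Consider the exterior product
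$$\Omega_i(u)=\rho_i(\max(x_i,u))\wedge\dots\wedge\rho_n(\max(x_n,u)),\qquad\Omega_{n+1}=1.$$
The derivative of any factor but the first is either zero or a multiple of the preceding factor. So $\Omega_i-\Omega_i'/\mu=r_i\wedge\Omega_{i+1}$ for almost every $u>x_i$. Integration by parts gives
$$\mathbb E\big[r_i(y_i)\wedge\Omega_{i+1}(y_i)\mid y_1,\dots,y_{i-1}\big]=\Omega_i(y_{i-1}).$$
Apply this for $i=n,\dots,1$.

(b) Let $\varphi$ be smooth with compact support in the interior of $W_n$, and put $\tilde\varphi(s)=\int\varphi(y)e^{s\cdot y}dy$. We claim that
$$\varphi(x)=\frac1{(2\pi \mathrm i)^n}\int_{\operatorname{Re}s_j=1}\Phi_s(x)\,\tilde\varphi(s)\prod_js_j^{\,j}\,ds,\qquad x\in W_n. \tag{2}$$
Expand the determinant. The identity permutation contributes $\varphi(x)$. The term of a permutation $\pi$ is obtained from $\varphi$ by applying $(-\partial_j)^{j-\pi(j)}$ in each variable, negative powers being integrals up to $+\infty$, and evaluating at $(x_{\pi(j)})_j$.

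Such a term vanishes unless the support of $\varphi$ contains a point $y$ with $y_j\ge x_{\pi(j)}$ for all $j$, with equality whenever $\pi(j)\le j$. If $\pi\ne\mathrm{id}$, let $j$ be the largest index it moves and let $j'=\pi^{-1}(j)<j$. Then $y_{j'}\ge x_j\ge x_{\pi(j)}=y_j$, which is impossible in the interior. This proves (2).

Integrating (2) against $m$ determines $m$ on the interior, and Laplace inversion gives the stated density. By (a), the integrals also determine $mE_\mu$, which charges only the interior and tends to $m$ as $\mu\to\infty$.

(c) Let $c_j(v)=(f^{(j-i-a)}(v-x_i))_i$, so that $c_j'=c_{j+1}$. Put
$$\Omega_j(v)=c_0(\min(u_1,v))\wedge\dots\wedge c_{j-1}(\min(u_j,v)),\qquad\Omega_0=1.$$
The derivative of any factor but the last is zero or equal to the next factor. Hence $\Omega_j(v)=\int_{-\infty}^{\min(u_j,v)}\Omega_{j-1}(y)\wedge c_j(y)\,dy$, and iteration gives the formula. As $u_n\to\infty$, the last column of $D_{f^{(-1)}}$ tends to $(0,\dots,0,1)$. ∎

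## 3 Definition

**Definition 2.** For $f\in\mathrm{BO}$, the *Bondesson stage* $Q_f$ is the stage satisfying
$$Q_f\Phi_s=\prod_{k=1}^n\hat f(s_k)\,\Phi_s\quad\text{on }W_n,\text{ for all }n\text{ and }s. \tag{3}$$

By Lemma 2(b) there is at most one such stage. By Lemma 2(a), it is $E_\mu$ when $f$ is exponential of rate $\mu$.

**Theorem 1 (Existence).** *For every $f\in\mathrm{BO}$, the stage $Q_f$ exists and is regenerative and reversible. Moreover:*

(a) *$y_1-x_1$ has law $f$ for every input $x$;*

(b) *$Q_fQ_g=Q_{f*g}$ for all $g\in\mathrm{BO}$;*

(c) *$f\mapsto Q_f(x,\cdot)$ is weakly continuous for every $x$;*

(d) *if $f$ is smooth, then $Q_f(x,dy)=D_f(x,y)\,dy$.*

*Proof.* Let $\mathcal G$ be the set of laws $f$ for which some regenerative, reversible stage satisfies (3) and (a).

*Convolution.* If $f,g\in\mathcal G$, then $Q_fQ_g$ and $Q_gQ_f$ both satisfy (3) for $f*g$, so they are equal. A product of commuting reversible stages is reversible. Thus $f*g\in\mathcal G$ and (b) holds.

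*Building blocks.* For $0<p<1$, the *bypass server* $B$ is an exponential server of rate $\mu$, except that a job which finds it empty leaves at once with probability $1-p$. Its latency law has transform $1-ps/(s+\mu)$.

On $C_n$ the measure $dx\,B(x,dy)$ has density $p\mu^ne^{-\mu(y_n-x_1)}$, with an additional part on $\{y_1=x_1\}$ when $n=1$. So $B$ is reversible, as in the proof of Lemma 1. The case $p=1$ shows the same for $E_\mu$.

Let $\nu=\mu/(1-p)$. The chain $E_\nu B$ releases jobs at rate $\mu$ when $B$ is busy, and at rate $\nu(1-p)=\mu$ when only $E_\nu$ is busy. Hence $E_\nu B=E_\mu$, and reversibility of the three stages gives $BE_\nu\doteq E_\mu$.

These kernels are weakly continuous in $x$, as one sees by fixing the coins and the service times. So $BE_\nu=E_\mu$ for every $x$. Applying both sides to $\Phi_s$ gives (3) for $B$, because
$$\frac{\mu}{\mu+s}\cdot\frac{\nu+s}{\nu}=1-\frac{ps}{s+\mu}.$$

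*Limits.* Suppose that $f_j\in\mathcal G$ and $f_j\to f$ weakly, and fix $x$. On $\{y\ge x\}$ the function $\Phi_s$ is continuous and vanishes at infinity. Every vague limit point $m$ of $Q_{f_j}(x,\cdot)$ therefore satisfies $\int\Phi_s\,dm=\Phi_s(x)\prod_k\hat f(s_k)$, and so is unique.

Take $s_k=\varepsilon^k$. Then $\Phi_s\prod_ks_k^k\to1$ boundedly on $\{y\ge x\}$ as $\varepsilon\to0$, since $\sum_kk\pi(k)<\sum_kk^2$ for $\pi\ne\mathrm{id}$. Hence $m$ has mass one and the convergence is weak.

All the required properties pass to weak limits. For causality, use the continuous maps $y_k\mapsto\min(y_k,t)$. For regeneration, use test functions supported in $\{y_k<x_{k+1}\}$. For reversibility, use compactly supported continuous $\varphi,\chi$. Thus $f\in\mathcal G$ and (c) holds.

*Conclusion.* A chain of $j$ bypass servers with $p=c/j$ has a latency transform tending to $\exp(-cs/(s+\mu))$. Finite sums of the functions $cs/(s+\mu)$ approximate every $\psi$ in (1) pointwise; for the drift take $c=\delta\mu$ and $\mu\to\infty$. So $\mathrm{BO}\subset\mathcal G$. Part (d) follows from Lemma 2(b) and (c). ∎

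**Remark 1 (Fractional chains).** Let $f$ be the gamma law of shape $\alpha$ and rate $\mu$. For integer $\alpha$, $Q_f$ is a chain of $\alpha$ copies of $E_\mu$. Theorem 1 makes sense of this chain for every $\alpha>0$. In particular, for every $j$, one exponential server is a chain of $j$ identical causal stages.

## 4 Structure of interchangeable stages

### 4.1 Positivity fixes the latency law

The determinant $D_f$ can be written down for any smooth law. It defines a queue only in the cases already constructed, and inputs consisting of a single batch are enough to see this.

**Proposition 1.** *Let $f$ be smooth. If $D_f(0,y)\ge0$ for every $n$ and every $y\in W_n$, then $f\in\mathrm{BO}$.*

The proof is in Appendix A.

### 4.2 The classification theorem

**Theorem 2 (Converse of interchangeability).** *Let $g,h\in\mathrm{BO}$, and suppose that they are not translates of each other. A stage $K$ satisfies*
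$$Q_gKQ_h\doteq Q_hKQ_g \tag{4}$$
*if and only if $K\doteq\int Q_f\,\Pi(df)$ for a probability measure $\Pi$ on $\mathrm{BO}$. If $K$ is regenerative, (4) holds if and only if its latency law $f$ lies in $\mathrm{BO}$ and $K\doteq Q_f$.*

*In particular, taking $g$ exponential and $h=\delta_0$, these are exactly the stages interchangeable with an exponential server.*

A mixture draws $f$ once and then runs $Q_f$. The proof first turns (4) into a commutation relation between operators on $L^2$. Because jobs cannot leave before they arrive, that relation depends analytically on a damping parameter, and this forces $K$ to be determinantal.

*Proof.* Mixtures satisfy (4) by Theorem 1(b). Conversely, assume (4). Fix $\varepsilon>0$, and let $\gamma\in\mathrm{BO}$ be the smooth law with $\hat\gamma(s)=e^{-\varepsilon\sqrt s}$.

**Step 1: an antisymmetric kernel.** For smooth $\alpha,\beta\in\mathrm{BO}$, the stage $Q_\alpha KQ_\beta$ has density
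$$K^{\alpha,\beta}(x,y)=\int_{W_n}du\,D_\alpha(x,u)\int K(u,dv)\,D_\beta(v,y).$$
This formula defines a smooth function on all of $\mathbb R^n\times\mathbb R^n$. Write $x^\uparrow$ for the increasing rearrangement of $x$. Only points with $x^\uparrow\le u\le v\le y^\uparrow$ contribute to the integral.

Consider the differential operator
$$\mathcal D=\prod_i(-\partial_{x_i})^{i-1}\prod_j\partial_{y_j}^{\,n-j}.$$
It is injective on smooth functions that vanish unless $x^\uparrow\le y^\uparrow$: integrate from $+\infty$ in each $x_i$ and from $-\infty$ in each $y_j$. We have
$$\mathcal DK^{\alpha,\beta}(x,y)=\int du\,\det[\alpha^{(j-1)}(u_j-x_i)]\int K(u,dv)\,\det[\beta^{(n-i)}(y_j-v_i)]. \tag{5}$$

Put $M=\mathcal DK^{\gamma,\gamma}$. It is antisymmetric in $x$ and in $y$. It and each of its derivatives are bounded by a constant times $\prod_i(y_i^\uparrow-x_i^\uparrow)_+$.

Let $P_g$ be the kernel on $\mathbb R^n$ that adds independent $g$-distributed variables to the coordinates. By (5) and multilinearity,
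$$\mathcal DK^{\gamma*g,\gamma*h}=P_gMP_h. \tag{6}$$
Since $Q_\gamma(x,\cdot)$ has a density, (4) gives $K^{\gamma*g,\gamma*h}=K^{\gamma*h,\gamma*g}$ on $W_n\times W_n$. By (6) and antisymmetry,
$$P_gMP_h=P_hMP_g\quad\text{on }\mathbb R^n\times\mathbb R^n. \tag{7}$$

**Step 2: $M$ is a Fourier multiplier.** For $\operatorname{Re}\theta>0$, put
$$M_\theta(x,y)=e^{-\theta\sum_i(y_i-x_i)}M(x,y).$$
By the Schur test, this is a bounded operator on $L^2(\mathbb R^n)$, holomorphic in $\theta$. The same damping turns $P_g$ into the Fourier multiplier $\prod_k\hat g(\theta+\mathrm i\omega_k)$.

Let $U,U'$ be bounded sets of frequencies, and let $Z_\theta=1_UM_\theta1_{U'}$ be the corresponding block in Fourier space. Since $\hat h$ has no zeros, (7) gives
$$m_\theta Z_\theta=Z_\theta m_\theta,\qquad m_\theta(\omega)=\prod_k\frac{\hat g(\theta+\mathrm i\omega_k)}{\hat h(\theta+\mathrm i\omega_k)}. \tag{8}$$

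We show that the functions $m_\theta$, $\theta>0$, separate the points of $W_n$. From (1),
$$\psi'(s)=\delta+\int_0^\infty e^{-su}\,u\,\ell(u)\,du,\qquad\ell(u)=\int\mu e^{-\mu u}\sigma(d\mu).$$
Suppose that $m_\theta(\omega)=m_\theta(\omega')$ for all $\theta>0$. Take logarithmic derivatives in $\theta$ and invert the Laplace transform. This gives
$$\big(\ell_g(u)-\ell_h(u)\big)\sum_k\big(e^{-\mathrm i\omega_ku}-e^{-\mathrm i\omega'_ku}\big)=0,\qquad u>0.$$
The first factor is real analytic, and it is not identically zero because $g$ and $h$ are not translates. So $\omega'$ is a permutation of $\omega$.

Now take distinct interior points $\omega,\omega'$ of $W_n$. There are neighbourhoods $U,U'$ of these points, numbers $c\in\mathbb C$ and $r>0$, and an interval of values of $\theta$, such that $|m_\theta-c|\le r$ on $U$ and $|m_\theta-c|\ge2r$ on $U'$. For these $\theta$, (8) gives $\|Z_\theta\|\le\|Z_\theta\|/2$, so $Z_\theta=0$. By holomorphy, $Z_\theta=0$ for all $\theta$.

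By compactness and regularity, $1_UM_1\,1_{U'}=0$ for all disjoint Borel sets $U,U'\subset W_n$. The Fourier transform identifies antisymmetric functions with $L^2(W_n)$. There $M_1$ commutes with multiplication by every indicator, so it is multiplication by a bounded function. Extending that function symmetrically and undoing the damping, we obtain
$$M(x,y)=\sum_\pi\operatorname{sgn}(\pi)\,\kappa(y_{\pi(1)}-x_1,\dots,y_{\pi(n)}-x_n). \tag{9}$$
Here $\kappa$ is a symmetric distribution, and $e^{-\sum u_i}\kappa(u)$ has a bounded Fourier transform.

Translate both $x$ and $y$ by $\tau(1,2,\dots,n)$ and let $\tau\to\infty$. The terms of (9) with $\pi\neq\mathrm{id}$ tend to zero as distributions, by the Riemann–Lebesgue lemma. So $\kappa(y-x)$ is a limit of translates of $M$. The bounds of Step 1 show that $\kappa$ is smooth and supported in $[0,\infty)^n$.

**Step 3: lone jobs are exchangeable.** Let $F_n$ be $\kappa$ integrated $n-1$ times from $-\infty$ in each variable. It is symmetric and supported in $[0,\infty)^n$. By (9) and the injectivity of $\mathcal D$,
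$$K^{\gamma,\gamma}(x,y)=\sum_\pi\operatorname{sgn}(\pi)\Big(\prod_i\partial_i^{\pi(i)-i}F_n\Big)(y_{\pi(1)}-x_1,\dots,y_{\pi(n)}-x_n).$$
If $x,y\in W_n$ and $y_i<x_{i+1}$ for all $i<n$, only the identity contributes, and $K^{\gamma,\gamma}(x,y)=F_n(y-x)$.

Taking the arrivals far apart shows that $F_n\ge0$. Causality at time $x_n$ shows that $\int F_n\,du_n=F_{n-1}$ almost everywhere, and $F_1$ is a probability density. So the $F_n$ are the densities of an infinite exchangeable sequence. By de Finetti's theorem they are mixtures of product laws, with one mixing measure for all $n$.

By (6), replacing the second $\gamma$ by $\gamma*\gamma$ convolves $F_n$ with $\gamma$ in each variable. Hence
$$K^{\gamma,\gamma*\gamma}(x,y)=\int D_f(x,y)\,\Pi_\varepsilon(df)\quad\text{for all }n. \tag{10}$$
The probability measure $\Pi_\varepsilon$ is carried by laws that have $\gamma$ as a convolution factor. These laws are smooth, with uniform bounds on each derivative.

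**Step 4: each component is positive.** Fix $y\in W_n$ with $y\ge0$. Before a batch of $n$ jobs at time $0$, send $j$ widely spaced jobs. Evaluate (10) at an output where these have latencies $u_1,\dots,u_j$, each leaving before the next arrival, and where the batch leaves at the times $y$. The determinant is block triangular, so
$$\int f(u_1)\cdots f(u_j)\,D_f(0,y)\,\Pi_\varepsilon(df)\ge0\quad\text{for all }j\text{ and }u.$$
Thus the finite signed measure $D_f(0,y)\Pi_\varepsilon(df)$ mixes the laws $f^{\otimes\infty}$ into a positive measure. By the law of large numbers, it is the image of that positive measure under the limiting empirical distribution. So it is itself positive.

Use a countable dense set of $y$ and continuity. For $\Pi_\varepsilon$-almost every $f$, we get $D_f(0,\cdot)\ge0$ on every $W_n$. Proposition 1 gives $f\in\mathrm{BO}$, and therefore
$$Q_\gamma KQ_{\gamma*\gamma}=\int Q_f\,\Pi_\varepsilon(df).$$

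**Step 5: removing the smoothing.** The mean of $\Pi_\varepsilon$ is $K_1(0,\cdot)*\gamma^{*3}$. These means are tight as $\varepsilon\to0$, so the $\Pi_\varepsilon$ have a limit point $\Pi$, carried by the closed set BO.

Let $\varphi,\chi\ge0$ be continuous with compact support. By Theorem 1(c), $Q_\gamma\varphi\to\varphi$ and $Q_{\gamma*\gamma}\chi\to\chi$ pointwise and boundedly. The first convergence also holds in $L^1$, by Scheffé's lemma, because $Q_\gamma$ preserves Lebesgue measure. Hence
$$\langle\varphi,K\chi\rangle=\lim_{\varepsilon\to0}\langle Q_\gamma\varphi,KQ_{\gamma*\gamma}\chi\rangle=\int\langle\varphi,Q_f\chi\rangle\,\Pi(df).$$
This proves $K\doteq\int Q_f\,\Pi(df)$.

Finally, let $K$ be regenerative with latency law $f_0$. Two arrivals with a gap tending to infinity give $\int f\otimes f\,\Pi(df)=f_0\otimes f_0$. So $f(A)$ has variance zero under $\Pi$ for every Borel set $A$, and $\Pi$ is concentrated at $f_0$. ∎

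## 5 Service chains

### 5.1 The latency law predicts the response

A chain of Bondesson stages is again a Bondesson stage, so the next result applies to whole chains.

**Proposition 2.** *Let $X$ have law $f\in\mathrm{BO}$, and feed $Q_f$ with Poisson arrivals of rate $\lambda$.*

(a) *The stage is stable if and only if $\mathbb Ee^{\lambda X}<\infty$. In that case (R) holds, and in stationarity*
$$\mathbb P(N=n)=\frac{\lambda^n\,\mathbb EX^n}{n!\;\mathbb Ee^{\lambda X}}. \tag{11}$$

(b) *In the stable case, change $\ln\lambda$ by a small step at time $0$. For every bounded function $a$, the linear response of $\mathbb Ea(N_t)$ is the stationary expectation $\mathbb E[a(N_t)(N_t-N_0)]$. This is the fluctuation–response identity with conjugate $N$.*

*Proof.* (a) Start empty at time $-T$, and let $p_n(T)$ be the probability of $n$ jobs at time $0$. For $n\ge1$,
$$p_n(T)=\sum_{k\ge n}\lambda^ke^{-\lambda T}\int_{W_k}dx\int Q_f(x,dy)\,1\{-T<x_1,\ x_k<0,\ y_{k-n}\le0<y_{k-n+1}\}.$$
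Reversibility turns this into
$$p_n(T)=\lambda^n\int_{x\in W_n,\ x_n<0}\mathbb P_x\big(y_1>0,\ N_{T-}=0\big)\,dx,$$
where under $\mathbb P_x$ the arrivals $x$ are followed by Poisson arrivals after time $0$. By Theorem 1(a), the integral of $\mathbb P_x(y_1>0)$ over the same set is $c_n=\mathbb EX^n/n!$.

By the renewal theorem, $p_0(T)$ has a limit $p_0$, which is positive exactly in the stable case. For almost every $x$ the integrand tends to $p_0\,\mathbb P_x(y_1>0)$.

In the stable case, Fatou's lemma gives $c_n<\infty$, and dominated convergence gives $p_n(T)\to p_0\lambda^nc_n$. This proves (11) and the finiteness of $\mathbb Ee^{\lambda X}$. Condition (R) follows from Lemma 1.

If the stage were unstable with $\sum\lambda^nc_n<\infty$, dominated convergence would give $\sum_np_n(T)\to0$. This is impossible, since the sum equals one.

(b) Let $A$ and $D$ count the arrivals and departures in $(0,t]$. The Poisson likelihood ratio gives the response as $\mathbb E[a(N_t)(A-\lambda t)]$ (Reiman and Weiss, 1989). By (R), $D$ has mean $\lambda t$ and is independent of $N_t$, as in the usual proof of Burke's theorem. Substitute $A=N_t-N_0+D$. ∎

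The law $f$ can be read from passive telemetry at one stable load. Jobs that find the system empty and leave before the next arrival have a latency law proportional to $e^{-\lambda u}f(du)$. For a Bondesson stage, this single histogram determines (11) at every stable load and, through (3), the output law for every input.

### 5.2 One arbitrary stage in an exponential chain

**Theorem 3.** *Let $S$ be a regenerative stage, and let $\mu_1,\dots,\mu_m>0$ with $m\ge1$. For $0\le j\le m$, let*
$$S_j=E_{\mu_1}\cdots E_{\mu_j}\;S\;E_{\mu_{j+1}}\cdots E_{\mu_m}.$$

(a) *If $S\doteq Q_f$ for some $f\in\mathrm{BO}$, then every $S_j$ is reversible.*

(b) *Otherwise, at most one $S_j$ is reversible.*

(c) *In case (b), suppose also that $S$ is reversible. Then $S_j$ is reversible if and only if the multisets $\{\mu_1,\dots,\mu_j\}$ and $\{\mu_{j+1},\dots,\mu_m\}$ coincide.*

By Lemma 1, these statements decide condition (R) for the total WIP at every stable Poisson load.

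*Proof.* Part (a) follows from Theorem 1.

(b) Suppose that two positions give reversible chains. Let $U$, $E$ and $V$ be the exponential chains before, between and after these positions. The chain $E$ contains at least one server. With $K=USV$, both $KE$ and $EK$ are reversible. Evaluating $\langle\varphi,EKE\chi\rangle$ in two ways gives
$$\langle KE^2\varphi,\chi\rangle=\langle\varphi,EKE\chi\rangle=\langle E^2K\varphi,\chi\rangle .$$
So $KE^2\doteq E^2K$. Multiply by $V$ on the left, which preserves null sets, and by $U$ on the right. The result is (4) for $S$, with $Q_g=UV$ and $Q_h=UVE^2$. Theorem 2 gives $S\doteq Q_f$.

(c) Write $S_j=Q_gSQ_h$. All three factors are reversible, so $S_j$ is reversible exactly when $Q_gSQ_h\doteq Q_hSQ_g$. If the multisets coincide, then $g=h$ and this holds. If they differ, then $g$ and $h$ are not translates, and Theorem 2 excludes it. ∎

### 5.3 Counter-models

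**Corollary 1.** *Each of the following stages falls under Theorem 3(c):*

- *processor sharing with a non-exponential phase-type service law;*
- *a station with $c\ge2$ identical exponential servers;*
- *an infinite-server station with a non-constant service time of finite mean.*

*In particular, consider two processor-sharing stations in series with phase-type service, exactly one of them exponential. Their total WIP is not time-reversible at any stable Poisson load.*

*Proof.* The three stages are regenerative and have time-reversible WIP on their own (Kelly, 1979, Sections 1.3 and 3.3). In each case the latency law is the service law.

For processor sharing, $N$ is geometric. Formula (11) would force $\mathbb EX^n=n!\,(\mathbb EX)^n$, so that $X$ is exponential. For the infinite-server station, $N$ is Poisson, and (11) would force $\operatorname{Var}X=0$. The multi-server station has exponential latency, so (11) would make $N$ geometric, which it is not.

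Exponential processor sharing is the stage $E_\mu$, because jobs are not labelled. The last assertion is therefore the case $m=1$. ∎

### 5.4 Markov stages

A Markov stage with finitely many one-job states has a rational latency transform. For such stages the classification is elementary to state.

**Corollary 2.** *A regenerative stage with rational latency transform is interchangeable with an exponential server if and only if it agrees, almost everywhere, with a finite (possibly empty) chain of exponential and bypass servers.*

*Proof.* By Theorems 1 and 2 it suffices to factor a rational $\hat f$ with $f\in\mathrm{BO}$. By (1), $\psi$ is analytic off $(-\infty,0]$ and has non-negative imaginary part in the upper half-plane. Hence, in lowest terms,
$$\hat f(s)=\prod_j(1+s/\nu_j)\Big/\prod_i(1+s/\mu_i),\qquad\mu_i,\nu_j>0.$$
The boundary values of $\operatorname{Im}\psi$ give $\#\{\mu_i<x\}\ge\#\{\nu_j<x\}$ for every $x>0$. With both lists in increasing order, $\mu_j<\nu_j$. Each such pair is a bypass server with $1-p=\mu_j/\nu_j$, and each remaining $\mu_i$ is an exponential server. ∎

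**Remark 2 (Condition (F)).** In a stable Poisson-fed chain of these servers, (R) makes the occupancy of each server independent of its past departures, which are Poisson. The occupancies are therefore independent, with laws (11). They form the full Markov state, so $N$ is sufficient for $\lambda$. These chains are thus in TLOE for load control whenever (S) holds.

## 6 Related work

**Interchangeability.** Weber's theorem has other proofs by Anantharam (1987) and by Tsoucas and Walrand (1987). It has been extended to blocking (Chao, Pinedo and Sigman, 1989), to certain dependent service times (Weber, 1992), and to batch and multi-class models (Martin and Prabhakar, 2010). These works prove that specified queues commute. We have not found an earlier classification of all the mechanisms that commute with an exponential server.

**Determinantal dynamics.** Kernels of the form $D_f$ appear for exclusion processes in Schütz (1997) and for last-passage percolation in Johansson (2010). Dieker and Warren (2008) relate them to non-colliding walks, and Step 1 of Theorem 2 is a differential version of that relation. Matetski and Remenik (2023) solve discrete models with a general symbol, assuming that the determinant is a probability. The bypass server is close in spirit to the generalised update rule treated there and to the rate-exchanging maps of Petrov and Saenz (2022). We claim no novelty for it on its own.

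**Positivity.** Proposition 1 is analogous to Schoenberg's (1951) classification of Pólya frequency functions, which concerns the determinants $\det[f(y_j-x_i)]$. Yeliussizov (2020) poses a related discrete problem for dual Grothendieck polynomials. We prove the continuous statement that Theorem 2 needs.

**Passive inference.** Glynn and Mandjes (2027) use isolated jobs and the total population to identify Jackson networks. Section 5.1 uses the same observations for stages with no specified internal structure.

## 7 Limitations and open problems

1. **Several general stages.** Theorem 3 allows one arbitrary stage. Any palindromic chain of reversible stages is reversible, and we have not classified chains that contain several non-Bondesson stages.
2. **Memory across idle periods.** Theorem 2 allows such memory, but the stationary results do not. An autoscaler that remembers its replica count while idle is outside Section 5.
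3. **Sufficiency.** Condition (F) depends on the chosen internal state. For general $Q_f$ we prove the response identity directly. We verify (F) itself only for the chains of Remark 2.
4. **Approximate equilibrium.** We give no bound on how close an almost interchangeable stage must be to the family, and no finite-sample test.

## 8 Conclusion

The stages interchangeable with an exponential server are the mixtures of one commuting family, indexed by the Bondesson class. Every member of the family is a limit of chains of exponential servers that a job may skip when they are idle. Among regenerative stages, these are the only ones that keep an exponential chain time-reversible at more than one position. For them, the latency law of a lone job determines the whole input–output behaviour.

## Appendix A Proof of Proposition 1

Put $\psi=-\log\hat f$ on $(0,\infty)$. We embed $\psi$ in a family of Toeplitz determinants whose logarithms satisfy a lattice equation. On large scales this equation becomes Laplace's equation in $\mathbb R^8$, and positivity then yields the representation (1).

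### A.1 A lattice equation

By Lemma 2(c), $G_n(u)=D_{f^{(-1)}}(0,u)$ is the distribution function of a probability measure on $W_n\cap[0,\infty)^n$, and $G_{n+1}(u,u_{n+1})\le G_n(u)$.

Fix a positive integer $t$. For $a\ge-1$ and $n\ge0$, put
$$T_{a,n}=\det\big[f^{(j-i-a-1)}(t)\big]_{i,j=1}^n,\qquad T_{a,0}=1.$$
Then $T_{-1,n}\ge0$ by hypothesis, and $T_{0,n}=G_n(t,\dots,t)$.

Let $O_{a,n}$ be the set of $a\times n$ arrays with entries in $[0,t]$ that increase along rows and columns. For $a,n\ge1$, iterating Lemma 2(c) gives
$$T_{a,n}=\int_{O_{a,n}}G_n(u_{11},\dots,u_{1n})\,du .$$
The hook length formula gives
$$|O_{a,n}|=t^{an}\prod_{k=0}^{n-1}\frac{k!}{(a+k)!},$$
which we read as $1$ when $an=0$. For $a,n\ge0$ define
$$w(a,n)=-\log\big(T_{a,n}/|O_{a,n}|\big)\in[0,\infty].$$
Let $\Delta_a$ and $\Delta_n$ be the centred second differences, and put
$$\mathcal N\phi=a\big(1-e^{-\Delta_a\phi}\big)+n\big(1-e^{-\Delta_n\phi}\big).$$

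The function $w$ has four properties.

**(P1)** *$w(a,0)=0$, and $w(a,1)\to\psi(z)$ when $t\to\infty$ and $a/t\to z>0$.*

Indeed, $e^{-w(a,1)}=\int_0^t(1-u/t)^af(u)\,du$.

**(P2)** *$w$ is non-decreasing in $a$ and in $n$.*

The set $O_{a,n}$ is closed under coordinatewise minima and maxima. By the FKG inequality, increasing functions are positively correlated under its uniform law (Karlin and Rinott, 1980). Adding a row or a column reweights that law by the volume available to the new entries, which is a decreasing function of the old ones. So the mean of $G_n$ cannot increase. Combine this with $G_{n+1}\le G_n$. The cases $a=0$ and $n=0$ are immediate.

**(P3)** *$\mathcal Nw=0$ wherever $a,n\ge1$ and $w(a,n)<\infty$.*

The Desnanot–Jacobi identity reads
$$T_{a,n}^2=T_{a-1,n}T_{a+1,n}+T_{a,n-1}T_{a,n+1}. \tag{12}$$
For the volumes $|O_{a,n}|$, the two products on the right are the fractions $a/(a+n)$ and $n/(a+n)$ of the left side. Divide (12) by $T_{a,n}^2$.

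**(P4)** *$w(0,\cdot)$ is convex where it is finite.*

This is (12) at $a=0$, together with $T_{-1,n}\ge0$.

Since $\mathcal N$ increases with both second differences, (P3) gives a **comparison principle**. At a point with $a,n\ge1$ where $w-\phi$ has a finite local minimum, $\mathcal N\phi\le0$. At a finite local maximum, $\mathcal N\phi\ge0$.

### A.2 An a priori bound

We show that for each integer $R\ge1$ there is a constant $C_R$ such that, for all large $t$,
$$w(a,n)\le C_R\,n\qquad(0\le a,n\le Rt). \tag{13}$$

Put $z_*=8(R+1)$ and $c=\psi(z_*)+1$. Suppose that $w(a_0,n_0)>c(R+1)n_0$ for some $a_0\le Rt$ and $1\le n_0\le Rt$. On the rectangle $|a/t-z_*|\le z_*/2$, $0\le n\le n_0$, consider
$$\phi(a,n)=cn\Big(1+\frac nt-\frac{(a/t-z_*)^2}{2z_*}\Big).$$
On the bottom and the two sides, $\phi\le0\le w$. On the top, $\phi\le c(R+1)n_0\le w$ by (P2). Inside the rectangle,
$$\mathcal N\phi=\frac{cn}{t}\Big(2-\frac{a}{z_*t}+O(1/t)\Big)>0$$
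for large $t$. The comparison principle gives $w\ge\phi$ throughout. Hence $w(z_*t,1)\ge c$, which contradicts (P1) for large $t$. This proves (13).

### A.3 The scaling limit

By (13), we can pass to a subsequence of $t$ along which $w(\lfloor zt\rfloor,\lfloor vt\rfloor)/t$ converges for all rational $z,v\ge0$. By (P2) and (P4), the limit at $z=0$ extends to a convex non-decreasing function $b(v)$, and the convergence there is locally uniform. By (13), $b(0+)=0$.

For $a,n\ge1$ put
$$H_t(a/t,n/t)=\frac{t\,w(a,n)}{an}.$$
By (13), these functions are locally uniformly bounded on $\{z>0,\ v\ge0\}$. Let $\underline H(z,v)$ and $\overline H(z,v)$ be their lower and upper limits as $t\to\infty$ and $(a/t,n/t)\to(z,v)$. These are lower and upper semicontinuous, respectively. They agree almost everywhere, by (P2) and because a coordinatewise monotone function is continuous almost everywhere.

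Regard functions of $(z,v)$ as functions of $(\xi,\eta)\in\mathbb R^4\times\mathbb R^4$, with $z=|\xi|^2$ and $v=|\eta|^2$. The Laplacian of $\mathbb R^8$ acts on them as $4\mathcal A$, where
$$\mathcal Ak=zk_{zz}+2k_z+vk_{vv}+2k_v .$$
We claim that $\underline H$ is superharmonic on $\{\xi\ne0\}$.

First let $k(z,v)$ be smooth, and suppose that $\underline H-k$ has a strict local minimum at $(z_0,v_0)$, with $z_0>0$ and $v_0\ge0$. Along a subsequence, $H_t-k$ has local minima at lattice points $(a/t,n/t)\to(z_0,v_0)$ with $n\ge1$. The minimum values $c_t$ are bounded.

Put $\phi=(an/t)(k+c_t)$. Then $w-\phi$ has the local minimum $0$ at these points. This remains true when $n=1$, because $w$ and $\phi$ both vanish at $n=0$. Taylor expansion at $(z,v)=(a/t,n/t)$ gives
$$\Delta_a\phi=\frac vt\big(zk_{zz}+2k_z+O(t^{-2})\big),\qquad\Delta_n\phi=\frac zt\big(vk_{vv}+2k_v+O(t^{-2})\big).$$
Hence $0\ge\mathcal N\phi=zv\,(\mathcal Ak+O(1/t))$, and so $\mathcal Ak(z_0,v_0)\le0$.

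Now let $P$ be a quadratic polynomial on $\mathbb R^8$ that touches $\underline H$ from below at $(\xi_0,\eta_0)$, with $\xi_0\ne0$. If $\eta_0=0$, first average $P$ over rotations of $\eta$. Restrict $P$ to the rays through $\xi_0$ and $\eta_0$, using any ray if $\eta_0=0$. This gives a smooth function $k(z,v)$ that touches $\underline H$ from below.

On the rotation orbit of the point, $\underline H$ is constant, so $P$ has a local maximum along that orbit. The spherical parts of its Laplacian are therefore non-positive, and the Laplacian of $P$ is at most $4\mathcal Ak$. Making the minimum strict by an arbitrarily small perturbation gives $\mathcal Ak\le0$.

So every quadratic touching $\underline H$ from below has non-positive Laplacian, which proves the claim. The same argument with maxima shows that $\overline H$ is subharmonic.

The difference $\overline H-\underline H$ is non-negative, subharmonic and zero almost everywhere. By the sub-mean inequality it vanishes everywhere. Thus $H_t$ converges locally uniformly to a function $H\ge0$ that is harmonic on $\{\xi\ne0\}$. Taking $n=1$ and using (P1), we obtain
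$$\psi(z)=zH(z,0). \tag{14}$$
The function $w/t$ converges to $V(z,v)=zvH(z,v)$ for $z>0$.

### A.4 The boundary values

We show that $V(z,v)\downarrow b(v)$ for almost every $v$ as $z\downarrow0$. Let $\chi\ge0$ be smooth with compact support in $(0,\infty)$, and put
$$m(a)=t^{-2}\sum_n\chi(n/t)\,w(a,n).$$
Since $1-e^{-x}\le x$, (P3) gives $a\Delta_aw+n\Delta_nw\ge0$. Summation by parts in $n$ and (13) then give
$$\Delta_am(a)\ge-\frac{C}{at}\qquad(1\le a\le t).$$

The function $m$ is non-decreasing and bounded on $[0,t]$. So one of its increments between $t/2$ and $t$ is $O(1/t)$. Summing the last inequality up to that point yields
$$m(a+1)-m(a)\le\frac Ct\Big(1+\log\frac t{a+1}\Big)\qquad(0\le a<t/2).$$
Sum over $a<zt$ and let $t\to\infty$. For small $z$ we get
$$\int\chi(v)\big(V(z,v)-b(v)\big)\,dv\le Cz\log(1/z).$$
By (P2), $V\ge b$ and $V$ is non-decreasing in $z$. The assertion follows.

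### A.5 The representation

We use two classical facts (Armitage and Gardiner, 2001, Chapters 4 and 5). A non-negative harmonic function on the complement of a closed polar set extends superharmonically across that set. A non-negative superharmonic function on $\mathbb R^8$ is a non-negative constant plus the Newtonian potential of its Riesz measure.

The subspace $\{\xi=0\}$ has codimension four and is polar. Hence
$$H=\delta+\int_{\mathbb R^4}\frac{\rho(dq)}{(z+|\eta-q|^2)^3}$$
for some $\delta\ge0$ and some positive measure $\rho$.

As $z\downarrow0$, the kernel $z(z+|q|^2)^{-3}$ is an approximate identity on $\mathbb R^4$ of mass $\pi^2/2$. So $zH\,d\eta$ tends vaguely to $(\pi^2/2)\rho$. On the other hand, $zH=V/v$ tends to $b(v)/v$ almost everywhere by A.4, and locally boundedly by (13). Therefore
$$\rho(dq)=\frac2{\pi^2}\,\frac{b(|q|^2)}{|q|^2}\,dq .$$
The radial volume element of $\mathbb R^4$ is $\pi^2v\,dv$, so (14) becomes
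$$\psi(z)=\delta z+\int_0^\infty\frac{2z\,b(v)}{(z+v)^3}\,dv .$$

Since $b$ is convex and non-decreasing with $b(0+)=0$, we can write $b(v)=\int_{[0,\infty)}(v-\mu)_+\,\sigma(d\mu)$ with $\sigma\ge0$. Integrating in $v$ gives
$$\psi(z)=\delta z+\int_{[0,\infty)}\frac z{z+\mu}\,\sigma(d\mu).$$
Finally, $\psi(0+)=0$ excludes an atom of $\sigma$ at zero, and $\psi(1)<\infty$ gives the integrability condition in (1). Thus $f\in\mathrm{BO}$. ∎
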